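# Entry-specific Minimax Rates for Noisy Rank-One Matrix Completion under Arbitrary Sampling Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a given entry of a rank-one matrix can be estimated from noisy observations of a fixed, arbitrary set of entries. The previous entry-specific bound grows exponentially with the length of the paths that join the entry's row to its column in the graph of observations. For Gaussian noise of variance $\sigma^2$, we show that the minimax squared error is of order $\sigma^2$ times the effective resistance between that row and column, capped at one. This holds for every entry as soon as the same quantity is below $c/\log n$ on the observed entries, where $n$ counts the rows and columns. Our estimator runs in polynomial time. Under slightly stronger conditions, one variant attains the Cramér–Rao bound and another handles unknown sub-Gaussian noise. The $1/\log n$ threshold is sharp up to a constant. Without it, exponential dependence on path length is unavoidable, and we find the exact base of the exponential.

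## 1 Introduction

The missing entries of a matrix are rarely all equally hard to estimate. In panel data, crowdsourcing and recommendation, the observed positions are determined by the way the data was collected, and they can be far from a uniform sample. Some entries are then pinned down by many observations while others are barely constrained. A bound on the average error does not say which are which.

Chen, Xi and Yu [CXY24] proposed measuring the difficulty of each entry through the bipartite graph whose vertices are the rows and columns and whose edges are the observed positions. For additive matrices, $M_{jk}=a_j+b_k$, they showed that the minimax squared error at $(u,v)$ is of order $\sigma^2R_{uv}$, where $R_{uv}$ is the effective resistance in this graph. For rank-one matrices, $M_{jk}=a_jb_k$, they used the fact that a path $e_1,\dots,e_L$ from row $u$ to column $v$ gives
$$M_{uv}=\frac{M_{e_1}M_{e_3}\cdots M_{e_L}}{M_{e_2}M_{e_4}\cdots M_{e_{L-1}}}.$$
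With $K$ edge-disjoint paths of length at most $L$, their error bound decreases with $K$ but grows exponentially with $L$. It matches their lower bound, up to logarithms, when $\sigma$ and $L$ are constants. They drew attention to the exponential factor and left open the problem of finding a better way to combine the observations.

In this paper we show when the exponential factor can be removed and when it cannot. Let $\rho$ be the largest effective resistance of an *observed* entry. If $\sigma^2\rho\log n$ is below a constant, then the minimax risk of *every* entry is of order $\min\{1,\sigma^2R_{uv}\}$ (Theorem 4). There is no further dependence on path lengths, degrees or spectral gaps. If the constant is replaced by a larger one, the conclusion can fail by a polynomial factor (Theorem 9). If we know only that there are $K$ disjoint paths of length at most $L$, then $K\asymp\eta^{-L}$ is necessary and sufficient for constant accuracy, for an explicit $\eta=\eta(\sigma)<1$ (Theorem 8).

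The main obstacle is bias. The model is nonlinear, so each observation contributes a second-order error. These errors add up along a long path and, unlike the variance, they do not shrink when many paths are averaged. We remove them by adding *imaginary* noise to the data and fitting a complex rank-one matrix with the same observed row and column sums. To analyze the fit, we turn the noise on gradually, as a complex Brownian motion. While the ratio of fitted to true value stays near one on every observed entry, the fit is a holomorphic function of the data, so its error is a martingale. The quadratic variation of that martingale is bounded by the effective resistance, which in turn keeps all the ratios near one.

### 1.1 Related Work

The closest work is [CXY24], described above. Király and Theran [KT13] gave entry-specific minimum-variance estimates for rank-one matrices under multiplicative noise, where taking logarithms makes the model linear. Hendrickx, Olshevsky and Saligrama [HOS20] showed that weighted least squares on the logarithms is optimal in the small-perturbation regime. Cosse and Demanet [CD21] and Ma et al. [MOSS20] proved stability bounds for the whole matrix or factor on general graphs. Our noise is additive and may be much larger than the entries, and each entry gets its own rate.

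For general rank, entrywise guarantees are known under independent random sampling, both uniform [CFMY19] and non-uniform [XYC24]. Section 6 credits the techniques that we use.

## 2 Definitions, Notation and Assumptions

We fix $B>1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $B$ and may change from line to line.

Let $V$ be the set of all rows and columns, and let $n=|V|$. A *pattern* $\Omega$ is a set of $m\le n^2/4$ positions, viewed as the edges of a bipartite graph on $V$. We observe $Y_e=M_e+\xi_e$ for $e\in\Omega$. We assume that:

- **(A.1)** the pattern is fixed and connected;
- **(A.2)** $M=ab^\top$, and $1\le|M_{jk}|\le B$ for all $j,k$;
- **(A.3)** the $\xi_e$ are independent $\mathsf N(0,\sigma^2)$ variables, and $\sigma$ is known.

A disconnected pattern can be treated one component at a time. A lower bound on the magnitudes is also assumed in [CXY24]. Theorem 7 drops (A.3). The minimax risk of the entry $(u,v)$ is
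$$r_{uv}=\inf_{\hat M_{uv}}\sup_M\mathbb E(\hat M_{uv}-M_{uv})^2 .$$

Let $d_{uv}\in\mathbb R^V$ equal $1$ at row $u$, $-1$ at column $v$, and $0$ elsewhere. Define
$$\Lambda=\sum_{e\in\Omega}d_ed_e^\top,\qquad R_{uv}=d_{uv}^\top\Lambda^\dagger d_{uv},\qquad \rho=\max_{e\in\Omega}R_e .$$
By Thomson's principle, $R_{uv}$ is the least energy $\sum_ef_e^2$ of a unit flow $f$ from $u$ to $v$.

We work in $H=\{x\in\mathbb C^V:\sum_jx_j=0\}$, with the norms $\|x\|=(x^*\Lambda x)^{1/2}$ and $|x|_\infty=\max_{e\in\Omega}|d_e^\top x|$. By Cauchy–Schwarz,
$$|d_{uv}^\top x|\le\sqrt{R_{uv}}\,\|x\|,\qquad |x|_\infty\le\sqrt\rho\,\|x\|. \tag{1}$$
Taking $x$ to be the centered indicator of $u$ gives $R_{uv}\ge1/\deg(u)\ge1/n$. The vectors $\phi_e=(\Lambda^\dagger)^{1/2}d_e$ satisfy $\phi_e^\top\phi_e=R_e$, and $\sum_e\phi_e\phi_e^\top$ is the identity on $H$. In particular, $\rho\le1$.

Our main condition is
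$$\sigma^2\rho\log n\le \frac1{3456B^2}. \tag{$\star$}$$
It holds in each of the following settings.

**Example 1 (Any pattern, low noise).** Since $\rho\le1$, every pattern satisfies $(\star)$ when $\sigma^2\le c/\log n$.

**Example 2 (Band).** In an $N\times N$ matrix, observe $(j,k)$ when $|j-k|\le W$, where $2\le W<N$. Each observed entry lies in a fully observed $(W+1)\times(W+1)$ block, so $\rho\le2/W$. Thus $(\star)$ holds when $W\ge C\sigma^2\log n$.

**Example 3 (Panel data).** Suppose that $W$ rows and $W$ columns are fully observed, and the rest of the pattern is arbitrary. Routing a flow evenly through them gives $\rho\le C/W$, so again $W\ge C\sigma^2\log n$ suffices.

**The estimator.** Write $\mathrm i=\sqrt{-1}$, and let
$$\mathcal D=\{z\in\mathbb C:-1\le\operatorname{Re}z\le1+\log B,\ |\operatorname{Im}z|\le1\},\qquad \mathcal C=\{\theta\in H:d_e^\top\theta\in\mathcal D\text{ for all }e\in\Omega\}.$$
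For data $y\in\mathbb C^\Omega$ and weights $w_e$, which equal $1$ unless stated otherwise, set
$$F(\theta;y)=\sum_{e\in\Omega}w_e\big(\exp(d_e^\top\theta)-y_e\big)d_e .$$
The equation $F=0$ says that the rank-one matrix $\exp(\theta_j-\theta_k)$ has the same weighted row and column sums over $\Omega$ as $y$.

1. Among positive semidefinite $X\in\mathbb R^{V\times V}$ with unit diagonal, find one that maximizes $\sum_{e\in\Omega}Y_eX_e$ to within $1/4$. Put $\hat s_e=\operatorname{sign}(X_e)$ for $e\in\Omega$. For any other entry, let $\hat s_{uv}$ be the product of these signs along a fixed path from $u$ to $v$.
2. Draw independent standard normal $Z_e$, and put $y_e=\hat s_eY_e+\mathrm i\sigma Z_e$. Starting from $0$, iterate
$$\theta\leftarrow\Pi_{\mathcal C}\big(\theta-\alpha\Lambda^\dagger F(\theta;y)\big), \tag{2}$$
where $\Pi_{\mathcal C}$ is the projection in $\|\cdot\|$ and $\alpha$ is a small constant. Call the limit $\hat\theta$.
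3. Output $\hat M_{uv}=\hat s_{uv}\operatorname{clip}_{[1/2,\,2B]}\big(\exp(\operatorname{Re}d_{uv}^\top\hat\theta)\big)$.

Step 1 is a semidefinite program, each projection is a convex quadratic program, and (2) converges geometrically by Lemma 10. So the estimator can be computed to the accuracy we need in time polynomial in $n$ and $|\log\sigma|$.

## 3 Main Result and Its Consequences

Under $(\star)$, effective resistance determines the risk of each entry.

**Theorem 4.** *For every pattern, noise level and entry, $r_{uv}\ge c\min\{1,\sigma^2R_{uv}\}$. If $(\star)$ holds, then for every $M$ and every entry the estimator of Section 2 satisfies*
$$\mathbb E(\hat M_{uv}-M_{uv})^2\le C\min\{1,\sigma^2R_{uv}\}.$$

Consider the band of Example 2. Spreading a flow evenly over consecutive blocks bounds $R_{uv}$ from above. Applying (1) to an indicator and to a linear ramp bounds it from below. The result is $R_{uv}\asymp1/W+|u-v|/W^3$. At constant noise, entries at distance $o(W^3)$ from the diagonal can therefore be estimated consistently, although every path to them has length at least $|u-v|/W$.

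For the hardest entry, no condition is needed.

**Corollary 5.** *Let $\bar R=\max_{u,v}R_{uv}$. For every pattern and noise level,*
$$c\min\{1,\sigma^2\bar R\}\le\max_{u,v}r_{uv}\le C\min\{1,\sigma^2\bar R\log n\}.$$

Indeed, if $(\star)$ fails then $\sigma^2\bar R\log n\ge c$, and the trivial bound $r_{uv}\le B^2$ applies.

Running the estimator a second time with estimated weights gives the best constant. Let $\Lambda_M=\sum_eM_e^2d_ed_e^\top$. The Fisher information for the log-magnitudes $\theta$ is $\Lambda_M/\sigma^2$, so the Cramér–Rao bound for $M_{uv}$ is
$$\mathsf V_{uv}=\sigma^2M_{uv}^2\,d_{uv}^\top\Lambda_M^\dagger d_{uv}.$$

**Theorem 6.** *Along any sequence of problems with $\sigma^2\rho\log n\to0$ and $\sigma^2R_{uv}\to0$, the two-stage estimator of Appendix B satisfies*
$$\mathbb E(\hat M_{uv}-M_{uv})^2/\mathsf V_{uv}\to1\qquad\text{and}\qquad(\hat M_{uv}-M_{uv})/\sqrt{\mathsf V_{uv}}\Rightarrow\mathsf N(0,1).$$

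Imaginary noise cancels the bias only if the noise law is known. When it is unknown, we use random complex weights instead. Call $\xi$ *$\sigma$-sub-Gaussian* if $\mathbb E\exp(t\xi)\le\exp(\sigma^2t^2/2)$ for all real $t$.

**Theorem 7.** *There is a constant $c_1>0$ for which the following holds. Replace (A.3) by the assumption that the $\xi_e$ are independent and $\sigma$-sub-Gaussian, with unknown and possibly different laws. If $\sigma\ge1$ and $\sigma^2\rho\log^3n\le c_1$, then the polynomial-time estimator of Appendix C satisfies the upper bound of Theorem 4. This estimator does not use $\sigma$.*

Next we return to (A.3) and describe patterns by disjoint paths, as in [CXY24]. Define
$$\eta(\sigma)=\mathbb E\tanh^2(Y/\sigma^2),\qquad Y\sim\mathsf N(1,\sigma^2).$$
Fix $\sigma>0$ and $\varepsilon\in(0,1/2)$. Let $K^*(L)$ be the least $K$ such that $r_{uv}\le\varepsilon$ on every pattern with $K$ edge-disjoint $u$–$v$ paths of length at most $L$.

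**Theorem 8.** *There is a constant $C'=C'(\sigma,B,\varepsilon)$ such that, for all odd $L\ge3$,*
$$\tfrac15\,\eta(\sigma)^{-L}\le K^*(L)\le C'\eta(\sigma)^{-L}.$$
*If $M$ is known to be positive, then $\exp(C'\log L\log\log L)$ paths suffice.*

So the exponential dependence is real, and it comes from the signs. The same construction shows that only the constant in $(\star)$ can be improved.

**Theorem 9.** *For every $\sigma>0$ there are arbitrarily large patterns with $\sigma^2\rho\log n\le50$ in which some entry has $\sigma^2R_{uv}\le n^{-1/3}$ and $r_{uv}\ge1/2$.*

## 4 Proof of Theorem 4

Write $s_{uv}=\operatorname{sign}(M_{uv})$ and $\mu_e=|M_e|$. Let $\theta^\star\in H$ be the real vector with $\exp(d_{uv}^\top\theta^\star)=|M_{uv}|$ for all $u,v$. It is obtained by centering the vector that equals $\log|a_j|$ on rows and $-\log|b_k|$ on columns. The Jacobian of $F$ is the complex symmetric matrix
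$$J(\theta)=\sum_ew_e\exp(d_e^\top\theta)\,d_ed_e^\top .$$

We first check that Step 2 is well defined.

**Lemma 10.** *Let $w\in[1,B]^\Omega$ and $0<\alpha\le1/(54B^4)$. The iteration (2) converges geometrically to a point $\Theta(y)$ that is continuous in $y$. Any zero of $F(\cdot\,;y)$ in $\mathcal C$ equals $\Theta(y)$. If $\Theta(y)$ is interior to $\mathcal C$, then it is a zero. For $\theta\in\mathcal C$, the matrix $J(\theta)$ is invertible on $H$, and $\|J(\theta)^{-1}d_{uv}\|\le6\sqrt{R_{uv}}$.*

*Proof.* On $\mathcal D$ we have $\operatorname{Re}\exp(z)\ge\exp(-1)\cos1\ge1/6$ and $|\exp(z)|\le3B$. Hence, for $\theta\in\mathcal C$ and $x\in H$,
$$\operatorname{Re}x^*J(\theta)x\ge\|x\|^2/6,\qquad\|\Lambda^\dagger J(\theta)x\|\le3B^2\|x\|. \tag{3}$$
It follows that
$$\|x-\alpha\Lambda^\dagger Jx\|^2\le(1-\alpha/3+9\alpha^2B^4)\|x\|^2\le(1-\alpha/6)\|x\|^2 .$$
The set $\mathcal C$ is compact and convex, so (2) is a contraction of $\mathcal C$, uniformly in $y$. Its unique fixed point is therefore continuous in $y$. A zero of $F$ is a fixed point. At an interior fixed point the projection is inactive, so $F=0$ there.

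By (3), $J$ is injective on $H$. For $x=J^{-1}d_{uv}$, (3) and (1) give $\|x\|^2/6\le|x^*d_{uv}|\le\sqrt{R_{uv}}\|x\|$. ∎

The next lemma takes care of the signs.

**Lemma 11.** *If the $\xi_e$ are independent and $\sigma$-sub-Gaussian, then Step 1 recovers all signs with probability at least $1-2n\exp(-1/(8\sigma^2\rho))$.*

*Proof.* By Theorem 13, $\|\sum_es_e\xi_e\phi_e\phi_e^\top\|_{\rm op}\le1/2$ with the stated probability. Since $s_eY_e=\mu_e+s_e\xi_e$ and $\mu_e\ge1$, this implies
$$S:=\sum_es_eY_e\,d_ed_e^\top\succeq\Lambda/2 .$$
Let $\varsigma\in\{\pm1\}^V$ list the signs of $a$ and $b$. Let $X$ be the output of Step 1, and put $X'=\operatorname{diag}(\varsigma)X\operatorname{diag}(\varsigma)\succeq0$. Then $d_e^\top X'd_e=2(1-s_eX_e)\ge0$. Because $\varsigma\varsigma^\top$ is feasible,
$$\tfrac14\ge\sum_es_eY_e(1-s_eX_e)=\tfrac12\langle S,X'\rangle\ge\tfrac14\langle\Lambda,X'\rangle=\tfrac12\sum_e(1-s_eX_e).$$
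So $s_eX_e\ge1/2$ for all $e\in\Omega$. The product of the $s_e$ along any $u$–$v$ path is $s_{uv}$. ∎

With correct signs, Step 2 receives $y_e=\mu_e+s_e\xi_e+\mathrm i\sigma Z_e$. We may realize this vector as $\mu+\sigma\beta(1)$, where the real and imaginary parts of the $\beta_e(t)$ are independent standard Brownian motions. For $\kappa\in(0,1/2]$, define
$$\theta(t)=\Theta(\mu+\sigma\beta(t)),\qquad\tau=\inf\{t:|\theta(t)-\theta^\star|_\infty\ge\kappa\},\qquad N_{uv}(t)=d_{uv}^\top(\theta(t\wedge\tau)-\theta^\star).$$
By Lemma 10, $\theta(t)$ is continuous and $\theta(0)=\theta^\star$. The time $\tau$ is the first at which the log-ratio of fitted to true value reaches modulus $\kappa$ on some observed entry.

**Lemma 12.** *Let $w\in[1,B]^\Omega$ be fixed. For every entry, $\operatorname{Re}N_{uv}$ and $\operatorname{Im}N_{uv}$ are continuous martingales. Each has quadratic variation $\sigma^2\int_0^{t\wedge\tau}q_{uv}(s)\,ds$, where*
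$$q_{uv}(s)=\sum_ew_e^2\,\big|d_e^\top J(\theta(s))^{-1}d_{uv}\big|^2\le36B^2R_{uv}.$$
*Moreover, $\mathbb P(\tau\le1)\le n^2\exp\big(-\kappa^2/(144B^2\sigma^2\rho)\big)$.*

These lemmas give the upper bound. For lower bounds we use Le Cam's inequality. If $P_\pm$ are mixtures of laws of $Y$ over matrices with $M_{uv}=m_\pm$, then
$$r_{uv}\ge\tfrac14(m_+-m_-)^2\big(1-\mathrm{TV}(P_+,P_-)\big). \tag{4}$$

*Proof of Theorem 4.* For the upper bound, take $\kappa=1/2$ and $x=1/(576B^2\sigma^2\rho)$. Condition $(\star)$ says that $x\ge6\log n$. By Lemmas 11 and 12, the probability that a sign is wrong or that $\tau\le1$ is at most
$$2n^2\exp(-x)\le\frac2n\exp(-x/2)\le\frac4{nx}\le C\sigma^2R_{uv},$$
where we used $\rho\le1$ and $R_{uv}\ge1/n$.

The error is always at most $3B$. Outside the event above it is at most $2B|\operatorname{Re}N_{uv}(1)|$, because the clipped exponential is $2B$-Lipschitz. By Lemma 12, $\mathbb E(\operatorname{Re}N_{uv}(1))^2\le36B^2\sigma^2R_{uv}$. This proves the upper bound.

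For the lower bound, let $h=\Lambda^\dagger d_{uv}/R_{uv}$, so that $h_u-h_v=1$ and $\|h\|^2=1/R_{uv}$. By the maximum principle, all values of $h$ lie in $[h_v,h_u]$. Put
$$M^\pm_{jk}=\sqrt B\exp(\pm t(h_j-h_k)),\qquad t=\min\Big\{\frac{\log B}2,\ \frac{\sigma\sqrt{R_{uv}}}{2B}\Big\}.$$
Both matrices satisfy (A.2), and $M^+_{uv}-M^-_{uv}\ge2t$. Also $\sum_e(M_e^+-M_e^-)^2\le4B^2t^2/R_{uv}\le\sigma^2$, so Pinsker's inequality gives $\mathrm{TV}\le1/2$. By (4), $r_{uv}\ge t^2/2$. ∎

### 4.1 Proof of Lemma 12

Let $U$ be the open set of $y\in\mathbb C^\Omega$ for which $\Theta(y)$ is interior to $\mathcal C$. For $y_0\in U$, the point $\Theta(y_0)$ is a zero of $F(\cdot\,;y_0)$ with invertible Jacobian. The holomorphic implicit function theorem extends it to a holomorphic family of zeros for $y$ near $y_0$. These zeros lie in $\mathcal C$, so by Lemma 10 they equal $\Theta(y)$. Thus $\Theta$ is holomorphic on $U$, and
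$$\frac{\partial\Theta}{\partial y_e}=w_eJ(\Theta(y))^{-1}d_e .$$

We have $d_e^\top\theta^\star\in[0,\log B]$ and $\kappa<1$, so $\mu+\sigma\beta(t\wedge\tau)$ never leaves $U$. We may therefore apply Itô's formula. Its second-order term is a sum of Laplacians, one in the two real coordinates of each $y_e$. Each of them vanishes because $\Theta$ is holomorphic. Using the symmetry of $J$, we get
$$N_{uv}(t)=\sigma\sum_e\int_0^{t\wedge\tau}w_e\,d_e^\top J(\theta(s))^{-1}d_{uv}\;d\beta_e(s).$$
Taking real and imaginary parts gives the stated quadratic variations. By Lemma 10, $q_{uv}\le B^2\|J^{-1}d_{uv}\|^2\le36B^2R_{uv}$, so both local martingales are martingales.

If $\tau\le1$, then $|N_e(1)|=\kappa$ for some $e\in\Omega$. So one of the $2m$ real martingales $\operatorname{Re}N_e$, $\operatorname{Im}N_e$ reaches $\kappa/\sqrt2$ in absolute value. Each has quadratic variation at most $36B^2\sigma^2\rho$ at time $1$. Theorem 14 and a union bound give
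$$\mathbb P(\tau\le1)\le4m\exp\big(-\kappa^2/(144B^2\sigma^2\rho)\big),$$
and $4m\le n^2$. ∎

## 5 Proofs of Theorems 8 and 9

Write $T(y)=\tanh(y/\sigma^2)$ and $\eta=\eta(\sigma)$.

*Proof of the lower bound in Theorem 8.* Join $u$ to $v$ by $K$ internally disjoint paths of length $L$. Set $a_u=1$ and $b_v=s\in\{\pm1\}$. Give all other vertices independent uniform values in $\{\pm1\}$, and call the resulting law of the data $P_s$. The paths are independent. On each path, the entries are uniform signs subject to having product $s$.

Let $Q$ be the law of the data when all observed entries are independent uniform signs. Relative to its marginal under $Q$, an observation with mean $x\in\{\pm1\}$ has density $1+xT(Y_e)$. Under $P_s$, every proper nonempty subproduct of the signs on a path has mean zero. So each path has density $1+s\prod_eT(Y_e)$ relative to $Q$, and
$$\chi^2(P_s\,\|\,Q)=(1+\eta^L)^K-1,\qquad\mathrm{TV}(P_+,P_-)\le\sqrt{\exp(K\eta^L)-1}.$$
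If $K\eta^L\le1/5$, the total variation is at most $1/2$, and (4) gives $r_{uv}\ge1/2$. ∎

*Proof of the upper bounds in Theorem 8.* We estimate the sign and the magnitude separately.

For $Y\sim\mathsf N(\mu,\sigma^2)$ with $\mu\ge1$,
$$\mathbb E\big[T(Y)\,\big|\,|Y|\big]=|T(Y)|\tanh(\mu|Y|/\sigma^2)\ge T(Y)^2,$$
with equality at $\mu=1$. Since $\mathbb ET(Y)$ increases with $\mu$, it is at least $\eta$.

For each path $P$, let $G_P=\prod_{e\in P}T(Y_e)$. The variables $s_{uv}G_P=\prod_{e\in P}T(s_eY_e)$ are independent. Each has mean at least $\eta^L$ and variance at most its mean. By Chebyshev's inequality, $\operatorname{sign}(\sum_PG_P)\ne s_{uv}$ with probability at most $1/(K\eta^L)$.

For the magnitude, use the truncated series
$$p(z)=\log B-\frac12\sum_{l=1}^k\frac{(1-z^2/B^2)^l}l .$$
For real $z$ with $1\le|z|\le B$, it is within $B^2\exp(-k/B^2)$ of $\log|z|$. The variable $\xi_e+\mathrm i\sigma Z_e$ is rotationally symmetric, so $\hat p_e=\operatorname{Re}p(Y_e+\mathrm i\sigma Z_e)$ has mean $p(M_e)$. Since $|p(z)|\le\log B+k(1+|z|^2)^k$, Gaussian moment bounds give $\mathbb E\hat p_e^2\le(C'k)^{2k}$.

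Along each path, the alternating sum of the $\log|M_e|$ equals $\log|M_{uv}|$. Average the alternating sums of the $\hat p_e$ over the $K$ paths, exponentiate, clip to $[1,B]$, and attach the estimated sign. The risk is at most
$$B^6L^2\exp(-2k/B^2)+\frac{B^2L(C'k)^{2k}}K+\frac{4B^2}{K\eta^L}.$$
Some $k=O(\log L)$ makes the first term at most $\varepsilon/3$. The second is then at most $\varepsilon/3$ once $K\ge\exp(C'\log L\log\log L)$, and this quantity is $O(\eta^{-L})$. The third is at most $\varepsilon/3$ once $K\ge C'\eta^{-L}$, and it is absent when $M$ is known to be positive. ∎

*Proof of Theorem 9.* Let $L$ be large and odd, $K=L^3$, and $D=\lfloor\sigma^2\log L\rfloor$. Start from the $K$ internally disjoint paths above, oriented from $u$ to $v$. Replace each vertex $x$ by $D$ rows and $D$ columns, and observe the whole block that they form. For each edge from $x$ to $x'$ and each $l\le D$, observe the entry in the $l$th row of $x$ and the $l$th column of $x'$. The target is the entry in the first row of $u$ and the first column of $v$.

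For large $L$ we have $n\le L^5$. The target's row and column are joined by $K$ edge-disjoint paths of length $2L-1$. Hence $\sigma^2$ times its resistance is at most $2\sigma^2/L^2\le n^{-1/3}$.

An entry inside a block has resistance at most $2/D$. For an observed entry between two blocks, send a unit flow evenly from its row to the columns of the first block, and then to that block's rows. Carry it across the $D$ connecting entries and collect it in the same way. The energy is at most $3/D+2/D^2$, so $\rho\le5/D$. Put $\sigma_0^2=\sigma^2/D$, which lies in $[1/\log L,\,2/\log L]$. Then $\sigma^2\rho\log n\le50$.

Use the priors from the lower bound above, giving all rows and columns of a block the same sign. Entries inside blocks then equal $1$ and carry no information. The average of the $D$ observations between two blocks is sufficient, and its variance is $\sigma_0^2$. So the testing problem is the previous one at noise level $\sigma_0\le1$. For $Y\sim\mathsf N(1,\sigma_0^2)$,
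$$1-\eta(\sigma_0)\ge\operatorname{sech}^2(1)\,\mathbb P(0\le Y\le\sigma_0^2)\ge\frac{\sigma_0}7\exp\Big(-\frac1{2\sigma_0^2}\Big)\ge\frac1{7\sqrt{L\log L}}.$$
Thus $K\eta(\sigma_0)^L\le1/5$ for large $L$, and the risk is at least $1/2$. ∎

## 6 Additional Related Work

Adding imaginary Gaussian noise to estimate an entire function of a normal mean without bias goes back to Stefanski [Ste89] and Stefanski and Cook [SC95]. Our function is defined implicitly, has many variables, and is not entire. The point of Lemma 12 is that the noise stays in a region where this function is holomorphic. The fact that holomorphic images of complex Brownian motion are local martingales is classical [RY99]. Randomly weighted estimating equations, with real weights, appear in the generalized bootstrap [CB05]. Appendix C combines complex weights with Lindeberg's replacement method. Estimating a polynomial approximation without bias, as in Section 5, follows [LNS99, CL11].

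The semidefinite program of Step 1 and its certificate are those of Abbe, Bandeira, Bracher and Singer [ABBS14]. Normalizing by effective resistances before applying matrix concentration is due to Spielman and Srivastava [SS11]. The multiplication of $\chi^2$-information along a path, which drives the lower bound in Theorem 8, is known from work on synchronization [AB20, PW20]. Sums of path products were used for synchronization in [AMMSS18].

Chatterji and Long [CL21] controlled the maximum margin classifier by keeping the ratios between per-example losses bounded along a gradient descent trajectory. Lemma 12 maintains an invariant of the same kind along a path in the data space.

Effective resistance also arises in ranking from pairwise comparisons. Chen [Che23] bounded the error of the Bradley–Terry maximum likelihood estimator by a resistance term plus a second-order term summed over the edges. Yang and Ma [YM26] gave entrywise bounds for that model in terms of algebraic connectivity. That likelihood is concave and has no unknown signs.

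## 7 Discussion

Once the observed entries can be denoised to squared error $c/\log n$, each entry of a rank-one matrix has the same rate as in the additive model, capped at one. Just above this threshold, resistance can underestimate the risk by a polynomial factor.

For patterns that violate $(\star)$ we do not have a formula for each individual entry. There we determine the risk of the hardest entry up to a logarithm, and the worst-case number of disjoint paths up to a constant. For positive matrices, we do not know whether the quasi-polynomial bound of Theorem 8 can be made polynomial.

We have not optimized the dependence on $B$. It would be interesting to know whether the two extra logarithms in Theorem 7 are needed. Higher rank remains open, since our argument relies on $\log|M_e|$ being linear in the parameters.

## Appendix A: Concentration Inequalities

We use the following published results.

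**Theorem 13 (Matrix Hoeffding; [Tro12], [Wai19, Theorem 6.15]).** *Let the $\gamma_e$ be independent and $s$-sub-Gaussian, and let the $A_e$ be real symmetric $n\times n$ matrices. Then*
$$\mathbb P\Big(\Big\|\sum_e\gamma_eA_e\Big\|_{\rm op}\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2s^2\|\sum_eA_e^2\|_{\rm op}}\Big).$$

For $A_e=\phi_e\phi_e^\top$ we have $\|\sum_eA_e^2\|_{\rm op}\le\rho$. The expected norm is then at most $Cs\sqrt{\rho\log n}$.

**Theorem 14 ([RY99, Chapters IV and V]).** *Let $N$ be a real continuous local martingale with $N(0)=0$ and $\langle N\rangle(1)\le\nu$. Then $\mathbb EN(1)^2=\mathbb E\langle N\rangle(1)$ and $\mathbb P(\sup_{s\le1}|N(s)|\ge t)\le2\exp(-t^2/(2\nu))$. On a possibly enlarged space, $N(1)$ is a Brownian motion evaluated at time $\langle N\rangle(1)$.*

**Theorem 15 ([BBLM05, Theorem 2]).** *Let $G$ be a real function of independent variables. Let $G^e$ be its value when the $e$th variable is resampled, and let $V^+=\sum_e\mathbb E'(G-G^e)_+^2$, where $\mathbb E'$ averages over the resampling. For $q\ge2$,*
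$$\|(G-\mathbb EG)_+\|_{L^q}\le\sqrt{3q\,\|V^+\|_{L^{q/2}}}.$$

If $V^+\le\nu$, Markov's inequality then gives $\mathbb P(G\ge\mathbb EG+t)\le3\exp(-t^2/(17\nu))$.

**Theorem 16.** *Write $\mathcal N$ for covering numbers.*

*(a) (Dudley; [Ver18, Theorem 8.1.6].) Suppose that a real process $(G_x)_{x\in\mathcal T}$ has sub-Gaussian increments with respect to a metric on $\mathcal T$. With probability at least $1-2\exp(-t^2)$,*
$$\sup_{x,x'}|G_x-G_{x'}|\le C\int_0^\infty\sqrt{\log\mathcal N(\mathcal T,\epsilon)}\,d\epsilon+Ct\operatorname{diam}\mathcal T .$$

*(b) (Dual Sudakov; [PT86].) For any norm $|\cdot|$ on a Euclidean space, the Euclidean unit ball satisfies $\log\mathcal N(\text{ball},|\cdot|,\epsilon)\le C(\mathbb E|g|/\epsilon)^2$, where $g$ is a standard Gaussian vector.*

## Appendix B: Proof of Theorem 6

Let $\Delta=\sigma^2\rho\log n\to0$, $\lambda=\Delta^{-1/4}$ and $\kappa=\Delta^{1/8}$. Draw a fresh standard Gaussian vector $Z'$, and form
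$$Y'=Y+\lambda\sigma Z',\qquad Y''=Y-\sigma Z'/\lambda .$$
These are independent observations of $M$, with variances $\sigma^2(1+\Delta^{-1/2})$ and $\sigma^2(1+\Delta^{1/2})$. Run the estimator on $Y'$, and let $w_e$ be the magnitude of its output at $e$, clipped to $[1,B]$. Then run it on $Y''$ with these weights. Each run uses its own noise level.

Apply Lemmas 11 and 12 to both runs, conditioning on the first when treating the second. In both, the variance times $\rho\log n$ is at most $2\sqrt\Delta$. So the probability that either run has a wrong sign or has $\tau\le1$ is at most
$$Cn^2\exp(-c\Delta^{-1/4}\log n)=o\big(\Delta/(n\log n)\big)=o(\sigma^2R_{uv}).$$
The error is bounded and $\mathsf V_{uv}\asymp\sigma^2R_{uv}$, so this event affects neither conclusion.

Condition on a successful first run, so that $|\log(w_e/\mu_e)|\le\kappa$ for all $e$. Up to time $\tau$ in the second run,
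$$J=\sum_eM_e^2(1+\epsilon_e)d_ed_e^\top,\qquad|\epsilon_e|\le C\kappa .$$
Thus, on $H$, $J=\Lambda_M^{1/2}(I+E)\Lambda_M^{1/2}$ with $\|E\|_{\rm op}\le C\kappa$. Since $w_e^2=M_e^2(1+O(\kappa))$, it follows that
$$q_{uv}=(1+O(\kappa))\,d_{uv}^\top\Lambda_M^\dagger d_{uv}.$$

Let $x=\operatorname{Re}N_{uv}(1)$. The variable $|M_{uv}|x/\sqrt{\mathsf V_{uv}}$ is the final value of a martingale whose quadratic variation is at most $1+o(1)$ and tends to $1$ in probability. By Theorem 14, it converges in law to $\mathsf N(0,1)$ and its second moment tends to $1$. The same theorem gives $\mathbb Ex^4\le C(\sigma^2R_{uv})^2$.

When the second run also succeeds, $\hat M_{uv}-M_{uv}=M_{uv}x+O(x^2)$. The remainder has $L^2$ norm $O(\sigma^2R_{uv})=o(\sqrt{\mathsf V_{uv}})$. ∎

## Appendix C: Proof of Theorem 7

Keep Steps 1 and 3. In Step 2, use the real data $y_e=\hat s_eY_e$ and stop after $n$ iterations. Take independent weights $w_e=2\exp(\mathrm it_e)$, where $t_e$ has density $(1+\cos t)/(2\pi)$ on $[-\pi,\pi]$. Then $\mathbb Ew_e=1$ and $\mathbb Ew_e^l=0$ for all $l\ge2$. Hence every function $h$ that is holomorphic on $\{|w|<3\}$ satisfies
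$$\mathbb Eh(w_e)=h(0)+h'(0). \tag{5}$$

We fix a small constant $\kappa=\kappa(B)$ and then take $c_1$ small relative to $\kappa$. The constants $C$ below do not depend on $c_1$. Since $\rho\ge1/n$, a small $c_1$ forces $n$ to be large.

We analyze Step 2 with the true signs, and rename $s_e\xi_e$ as $\xi_e$. Let $\bar\sigma=10\sigma\sqrt{\log n}$ and $\bar\xi_e=\xi_e1\{|\xi_e|\le\bar\sigma\}$. Then
$$\mathbb P(\bar\xi\ne\xi)\le n^{-48},\qquad|\mathbb E\bar\xi_e|\le2\sigma n^{-25},\qquad\bar\sigma^2\rho\log^2n\le100c_1 .$$

A *configuration* is a list $\zeta=(w_e,\xi_e)_{e\in\Omega}$ with complex $|w_e|\le3$ and real $|\xi_e|\le\bar\sigma$. Define
$$F_\zeta(\delta)=\sum_ew_e\big(\mu_e\exp(d_e^\top\delta)-\mu_e-\xi_e\big)d_e,\qquad\Phi(\zeta)=\Big\|\sum_e(w_e-1)\mu_e\phi_e\phi_e^\top\Big\|_{\rm op}.$$
Let $\mathcal B=\{\delta\in H:|\delta|_\infty\le4\kappa\}$. If $\Phi(\zeta)\le4\kappa$, then throughout $\mathcal B$ the Jacobian $J$ of $F_\zeta$ satisfies
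$$\operatorname{Re}x^*Jx\ge\big(1-4\kappa-3B(\exp(4\kappa)-1)\big)\|x\|^2\ge\|x\|^2/2 . \tag{6}$$
In that case $F_\zeta$ has at most one zero $\delta(\zeta)$ in $\mathcal B$. Put $\Psi(\zeta)=\max\{\Phi(\zeta),|\delta(\zeta)|_\infty\}$ if $\Phi(\zeta)\le4\kappa$ and this zero exists. Otherwise put $\Psi(\zeta)=\infty$.

The first lemma bounds the influence of single observations.

**Lemma 17.** *Suppose that $\Psi(\zeta)\le3\kappa$. For each $e$, let $\zeta^e$ be a configuration obtained from $\zeta$ by replacing its $e$th coordinate with some $(w_e',\xi_e')$. Then $|\Psi(\zeta^e)-\Psi(\zeta)|\le\kappa/2$. For every entry, the vectors $x_e=\delta(\zeta^e)-\delta(\zeta)$ satisfy*
$$\sum_e|d_{uv}^\top x_e|^2\le CS^2R_{uv},\qquad\text{where }S^2=\Big\|\sum_e(1+\xi_e^2+\xi_e'^2)\phi_e\phi_e^\top\Big\|_{\rm op}\le3\bar\sigma^2 .$$

*Proof.* The replacement changes $\Phi$ by at most $6B\rho\le\kappa/2$, so (6) holds for $\zeta^e$. As in Lemma 10, the projected iteration for $F_{\zeta^e}$ on $\mathcal B$ has a fixed point $\delta'$. Write $\delta=\delta(\zeta)$. The fixed point property gives $\operatorname{Re}(\delta-\delta')^*F_{\zeta^e}(\delta')\ge0$. Also, $F_{\zeta^e}(\delta)$ equals $d_e$ times a scalar of modulus at most $C\bar\sigma$. By (6) and (1),
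$$\tfrac12\|\delta-\delta'\|^2\le\operatorname{Re}(\delta-\delta')^*F_{\zeta^e}(\delta)\le C\bar\sigma\sqrt\rho\,\|\delta-\delta'\|.$$
Hence $\|\delta'-\delta\|\le C\bar\sigma\sqrt\rho$ and $|\delta'-\delta|_\infty\le C\bar\sigma\rho\le\kappa/2$. So $\delta'$ is interior to $\mathcal B$, and it is the zero $\delta(\zeta^e)$. This proves the first claim.

Next, $F_\zeta(\delta+x_e)=\gamma_ed_e$ with $|\gamma_e|\le C(1+|\xi_e|+|\xi'_e|)$. Let $J$ be the Jacobian of $F_\zeta$ at $\delta$, and let $A_{ef}=|d_f^\top x_e|^2$. Taylor expansion gives
$$Jx_e=\gamma_ed_e+\sum_fO(A_{ef})\,d_f .$$
By (6), $z=J^{-1}d_{uv}$ has $\|z\|\le2\sqrt{R_{uv}}$. Multiplying the display by $z^\top$ and taking the Euclidean norm over $e$, we get
$$\Big(\sum_e|d_{uv}^\top x_e|^2\Big)^{1/2}\le C\sqrt{R_{uv}}\,\big(S+\|A\|_{\rm op}\big). \tag{7}$$
The row sums of $A$ are $\|x_e\|^2\le C\bar\sigma^2\rho$. By (7) with $(u,v)=f$, its column sums are at most $C\rho(S+\|A\|_{\rm op})^2$. Schur's test gives $\|A\|_{\rm op}\le C\bar\sigma\rho\,(S+\|A\|_{\rm op})$. Since $C\bar\sigma\rho\le1/2$, we obtain $\|A\|_{\rm op}\le S$, and (7) finishes the proof. ∎

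Let $X_{uv}(\zeta)=d_{uv}^\top\delta(\zeta)$ if $\Psi(\zeta)\le3\kappa$, and $X_{uv}(\zeta)=0$ otherwise. Summing along a path shows that $|X_{uv}|\le n$. The next lemma replaces Lemma 12. It turns the noise on one observation at a time.

**Lemma 18.** *For the random configuration $\zeta=(w_e,\bar\xi_e)_e$, we have $\mathbb P(\Psi(\zeta)\ge2\kappa)\le\exp(-20\log^2n)$ and $\mathbb E|X_{uv}(\zeta)|^2\le C\sigma^2R_{uv}$.*

*Proof.* Let $\bar\Psi=\min\{\Psi,2\kappa\}$ and $p=\exp(-20\log^2n)$. By Lemma 17, changing one coordinate changes $\bar\Psi$ by at most $\kappa/2$. We claim that, for every configuration and all replacements,
$$\sum_e\big(\bar\Psi(\zeta)-\bar\Psi(\zeta^e)\big)_+^2\le C\bar\sigma^2\rho .$$
There are three cases.

- If $\Psi(\zeta)>3\kappa$, Lemma 17 rules out $\Psi(\zeta^e)<2\kappa$, so the sum is zero.
- If $\Psi(\zeta)=|d_f^\top\delta(\zeta)|\le3\kappa$ for some $f\in\Omega$, the $e$th term is at most $|d_f^\top x_e|^2$, and Lemma 17 applies.
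- If $\Psi(\zeta)=\Phi(\zeta)\le3\kappa$, take Euclidean unit vectors $z,z'$ that attain the operator norm. The $e$th term is at most $36B^2|\phi_e^\top z|^2|\phi_e^\top z'|^2$, and these sum to at most $36B^2\rho$.

Order the edges. Let $\zeta^{(k)}$ have the weights $w$, the noise $\bar\xi_e$ on the first $k$ edges, and no noise on the others. By the claim and Theorem 15, for small enough $c_1$,
$$\mathbb E\bar\Psi(\zeta^{(k)})\le\kappa\quad\Longrightarrow\quad\mathbb P\big(\Psi(\zeta^{(k)})\ge2\kappa\big)\le p. \tag{8}$$

We prove by induction that $\mathbb E\bar\Psi(\zeta^{(k)})\le\kappa/2$. For $k=0$, the point $\delta=0$ is a zero, so $\bar\Psi\le\Phi$. Theorem 13, applied to real and imaginary parts, gives $\mathbb E\Phi\le C\sqrt{\rho\log n}\le\kappa/8$.

Now suppose that the bound holds for all indices below $k$. Then $\mathbb E\bar\Psi(\zeta^{(l)})\le\kappa$ for all $l\le k$, so (8) applies to each of these configurations.

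*The mean.* Let $e$ be the $l$th edge, with $l\le k$. Let $\zeta^\circ$ be $\zeta^{(l)}$ with its $e$th coordinate set to $(0,0)$. By Lemma 17 and (8), $\Psi(\zeta^\circ)\le5\kappa/2$ with probability at least $1-p$. Condition on such a $\zeta^\circ$, which is independent of $(w_e,\bar\xi_e)$.

Every value $(w,\xi)$ of the $e$th coordinate now gives $\Psi\le3\kappa$. Let $h(w,\xi)$ be the resulting value of $X_{uv}$. By (6) and the implicit function theorem, $h$ is holomorphic in $w$ on $\{|w|<3\}$. The value $h(0,\xi)$ does not depend on $\xi$, and
$$\partial_wh(0,\xi)-\partial_wh(0,0)=\xi\,d_{uv}^\top J^{-1}d_e,$$
where $J$ is the Jacobian of $F_{\zeta^\circ}$ at its zero. By (5),
$$\big|\mathbb Eh(w_e,\bar\xi_e)-\mathbb Eh(w_e,0)\big|\le2\sqrt{R_{uv}}\,|\mathbb E\bar\xi_e| .$$
We sum over $l\le k$ and use $X_{uv}(\zeta^{(0)})=0$ to get
$$|\mathbb EX_{uv}(\zeta^{(k)})|\le m\big(2np+4\sigma n^{-25}\sqrt{R_{uv}}\big)\le\sigma\sqrt{R_{uv}} .$$

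*The fluctuations.* Apply Theorem 15 to $\pm\operatorname{Re}X_{uv}$ and $\pm\operatorname{Im}X_{uv}$ at $\zeta^{(k)}$. When $\Psi<2\kappa$, Lemma 17 gives $V^+\le CR_{uv}\,\mathbb E'S^2$. Otherwise, which has probability at most $p$, we have $V^+\le n^4$. Always $S^2\le3\bar\sigma^2$, and Theorem 13 applied to the centered $\bar\xi_e^2$ gives
$$\mathbb ES^2\le3\sigma^2+C\bar\sigma^2\sqrt{\rho\log n}\le C\sigma^2 .$$
Put $q=2\log n$, so that $p^{2/q}=n^{-20}$. Together with the bound on the mean, we obtain
$$\|X_{uv}\|_{L^2}\le C\sigma\sqrt{R_{uv}},\qquad\|X_{uv}\|_{L^q}\le C\bar\sigma\sqrt{R_{uv}\log n}. \tag{9}$$

*Closing the induction.* By (9), $\mathbb E\max_{f\in\Omega}|X_f|\le Cm^{1/q}\bar\sigma\sqrt{\rho\log n}\le\kappa/8$. Since
$$\bar\Psi\le\Phi+\max_{f\in\Omega}|X_f|+2\kappa\,1\{\Psi\ge2\kappa\},$$
we conclude that $\mathbb E\bar\Psi(\zeta^{(k)})\le\kappa/2$. The lemma follows from (8) and (9) at $k=m$. ∎

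It remains to show that the iteration finds this zero.

**Lemma 19.** *Let $\zeta=(w_e,\bar\xi_e)_e$. Outside an event of probability $n^{-2}$, the following holds. If $\Psi(\zeta)<2\kappa$, then each step of (2) with data $\mu+\bar\xi$ reduces the distance to $\theta^\circ=\theta^\star+\delta(\zeta)$ by a constant factor.*

*Proof.* Let $\psi(z)=(\exp(z)-1)\bar z$ and $G_x=\sum_e(w_e-1)\mu_e\psi(d_e^\top x)$. We first show that $|G_x|\le C\kappa\|x\|^2$ for all $x\in H$ with $|x|_\infty\le\operatorname{diam}\mathcal D$.

If $\|x\|\le1$, then $|x|_\infty\le\sqrt\rho\le\kappa$. So $\psi(z)=|z|^2(1+O(\kappa))$ at each $z=d_e^\top x$, and the bound follows from $\Phi<2\kappa$.

For larger $x$, consider $\mathcal T_r=\{x:\|x\|\le r,\ |x|_\infty\le\operatorname{diam}\mathcal D\}$. On bounded sets, $|\psi(z)-\psi(z')|\le C(|z|+|z'|)|z-z'|$. By Hoeffding's inequality, the real and imaginary parts of $G$ have sub-Gaussian increments on $\mathcal T_r$ with respect to the metric $Cr|x-x'|_\infty$. For $0<\epsilon\le1$, Theorem 16(b) and a volume bound give
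$$\log\mathcal N\big(\mathcal T_r,|\cdot|_\infty,\epsilon r\sqrt\rho\big)\le C\min\{\epsilon^{-2}\log n,\ n\log(3/\epsilon)\}.$$
Split the entropy integral at $\epsilon=1/n$. Since $G_0=0$, Theorem 16(a) shows that, with probability at least $1-4n^{-4}$,
$$\sup_{x\in\mathcal T_r}|G_x|\le Cr^2\sqrt{\rho\log^3n}\le\kappa r^2 .$$
A union bound over the $O(\log n)$ dyadic values of $r$ in $[1,C\sqrt m]$ proves the bound on $G_x$.

Now $\theta^\circ\in\mathcal C$ is a zero of $F$. For $\theta\in\mathcal C$ and $x=\theta-\theta^\circ$,
$$x^*F(\theta)=\sum_ew_e\mu_e\exp\big(d_e^\top\delta(\zeta)\big)\,\psi(d_e^\top x)=\sum_e\mu_e\psi(d_e^\top x)+O(\kappa)\|x\|^2 .$$
Each $z=d_e^\top x$ has $|z|\le C$ and $|\operatorname{Im}z|\le1+2\kappa\le1.2$. Hence $\operatorname{Re}\psi(z)=|z|^2\int_0^1\operatorname{Re}\exp(tz)\,dt\ge c|z|^2$. For small $\kappa$ it follows that $\operatorname{Re}x^*F(\theta)\ge c\|x\|^2$.

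We also have $\|\Lambda^\dagger F(\theta)\|\le6B\|x\|$. So one step of (2) multiplies $\|x\|^2$ by at most $1-2c\alpha+36B^2\alpha^2$. This is less than $1$ for a small constant $\alpha$. ∎

*Proof of Theorem 7.* Outside an event of probability $O(1/n)=O(\sigma^2R_{uv})$, the signs are correct, $\bar\xi=\xi$, $\Psi(\zeta)<2\kappa$, and Lemma 19 applies. After $n$ iterations, $\|\hat\theta-\theta^\circ\|\le C\sqrt m\exp(-cn)\le C$. By (1),
$$|\hat M_{uv}-M_{uv}|\le2B\big(|X_{uv}(\zeta)|+C\sqrt{R_{uv}}\big).$$
On the exceptional event the error is at most $3B$. Lemma 18 and $\sigma\ge1$ complete the proof. ∎
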